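# Large Sample Estimators of the Stochastic Discount Factor When Survival Depends on Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a linear stochastic discount factor (SDF) from short blocks of individual stock returns when survival depends on past returns and unobserved betas. The estimator of Kim and Korajczyk (2024) can then be inconsistent. We assume exact pricing by observed factors, martingale-difference residuals, rank conditions, and exits decided before the next return is drawn. If factors are i.i.d. and the unknown exit rule is stable over time, a new estimator has the Kim–Korajczyk limit distribution for any number of factors, any exit rate, and any relative growth of $N$ and $T$. If the rule changes arbitrarily and the exit rate $p$ is below a constant, root-$T$ consistency holds whenever the SDF prices the factors conditionally. For such rules, in bounded economies with i.i.d. factors of positive density, we find the minimax rate for the pricing parameters. In that class the Kim–Korajczyk distribution is uniformly attainable if and only if $N\to\infty$ and either $p\to0$ or there are at most two factors.

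JEL classification codes: C13, C23, G12

Keywords: asset pricing, stochastic discount factor, survivorship bias, unbalanced panel

## 1 Introduction

A stochastic discount factor prices every traded security, including those that are about to disappear. Kim and Korajczyk (2024), henceforth KK, estimate a linear SDF from short-lived stocks. They cut the sample into short blocks, keep the stocks with complete records in each block, and correct for the short time series. Their main results are consistency and, when $N^{1-\epsilon}/T\to\infty$, asymptotic normality (Theorems 2.2 and 2.3 of the November 2018 version, whose numbering we follow). The limit is that of an infeasible estimator which knows the cross-sectional pricing parameters. We call it the *benchmark distribution*.

These results assume that the residuals of the retained stocks average to zero. Performance delistings and price filters remove stocks after bad returns, so they can violate this assumption in the same direction in every block. This paper drops the assumption.

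The intuition is that survival is a trading rule. Selection distorts the betas estimated from survivors, so a portfolio hedged with those betas keeps an unknown factor exposure. That exposure is fixed before the next factor realization. It therefore has price zero, and weighting dates by the SDF removes its effect.

We obtain three results. All assume exact pricing by observed factors, martingale-difference residuals, a rank condition, and exits decided before the next return. Let $K$ be the number of factors, $p$ the exit rate, and $\kappa$ the error with which the SDF prices the factors conditionally.

1. For arbitrary exit rules with $p$ below a constant, our estimator is within $O_p((NT)^{-1/2}+pT^{-1/2}+p\kappa)$ of the infeasible one (Theorem 2.1).
2. For i.i.d. factors and an unknown but stable exit rule, a refinement has the benchmark distribution for every $K$ and every exit rate, with $N,T\to\infty$ at any relative speed (Theorem 2.2). This is the direct extension of KK's main theorem.
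3. For arbitrary exit rules with $p$ below a constant, in bounded economies with i.i.d. factors of positive density, we find the minimax rate in $(N,T,p)$ (Theorem 3.1). At a fixed $p>0$ and with $N\to\infty$, the benchmark distribution is uniformly attainable exactly when $K\le2$ (Corollary 3.1).

Earlier large-panel estimators treat the sample as exogenous. Shanken (1992), Kim and Skoulakis (2018), Raponi et al. (2020) and Kleibergen and Zhan (2025) impose their residual assumptions on the stocks in a short panel. Gagliardini et al. (2016) allow unbalanced panels in which missingness is independent of the residuals. They and Pesaran and Smith (2024) obtain the rate $(NT)^{-1/2}$, so that rate is not new when $p=0$. Lei and Ross (2023) allow selection on latent loadings. Brown et al. (1992) and Linnainmaa (2013) document biases from selection on past performance. Chamberlain (2022) shows that feedback can destroy identification in short panels with heterogeneous coefficients; see Bonhomme (2025) for a survey.

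Several of our tools are borrowed. Pricing equations remain valid for managed portfolios (Hansen and Singleton, 1982). Under conditional pricing this already gives root-$T$ estimators that tolerate predictable selection, but their variance generally exceeds the benchmark. Our contribution is to remove this excess variance where that is possible and to show when it is not. The bias $p\kappa$ is a form of double robustness (Bang and Robins, 2005). The beta correction is the leave-out device of Kline et al. (2020). Baby et al. (2023) exploit observations with nearly vanishing multiplicative noise in a regression problem, an idea related to Section 3.

Section 2 describes the economy and the estimators. Section 3 gives the optimality results, and Section 4 concludes. The Appendix contains the proofs.

## 2 Economy

Divide $T=B\tau$ dates into $B$ blocks of fixed length $\tau\ge K+3$. Block $b$ opens with a cohort of $N_b\le N$ stocks, labelled afresh in each block. Betas may change between blocks. Gross returns follow

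$$R_{it}=\lambda_0+\beta_i'g_t+e_{it},\qquad g_t=f_t+\nu,\qquad \nu=\lambda_f-\mu_f. \tag{2.1}$$

The observed factors $f_t\in\mathbb R^K$ have mean $\mu_f$, covariance $\Sigma_f$ and risk premia $\lambda_f$. Excess returns follow (2.1) without $\lambda_0$.

For gross returns put $\gamma=(\lambda_0,\nu')'$, $\tilde\beta_i=(1,\beta_i')'$ and $L=[0\ \ I_K]'$. For excess returns put $\gamma=\nu$, $\tilde\beta_i=\beta_i$ and $L=I_K$. In both cases $R_{it}=\tilde\beta_i'(Lf_t+\gamma)+e_{it}$ and $L'\gamma=\nu$.

Let $x_t=(1,f_t')'$. The SDF is $m_t=x_t'\delta$ for gross returns and $m_t=1+f_t'\delta$ for excess returns, with, respectively,

$$\delta=\frac1{\lambda_0}\begin{pmatrix}1+\mu_f'\Sigma_f^{-1}\lambda_f\\-\Sigma_f^{-1}\lambda_f\end{pmatrix},\qquad \delta=-(\Sigma_f+\lambda_f\mu_f')^{-1}\lambda_f .$$

We assume that the relevant expression is well defined. Let $\phi(f)$ stack $f$ and $\operatorname{vech}(ff')$, let $\theta=E\phi(f_t)$, and let $\hat\theta=T^{-1}\sum_t\phi(f_t)$. Then $\delta=\delta(\gamma,\theta)$ is a smooth function.

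The *benchmark* is $\delta^\circ=\delta(\gamma,\hat\theta)$. The proof of KK's Theorem 2.3 shows that their estimator is $\delta^\circ+o_p(T^{-1/2})$.

Factors and residuals are adapted to a filtration $\mathcal F_t$, which may contain unobserved information. Put $\mathcal G_t=\mathcal F_t\vee\sigma(f_1,\dots,f_T)$ and $E_b=E[\,\cdot\mid\mathcal F_{(b-1)\tau}]$. Limits are taken as $T\to\infty$. The factor law and $\gamma$ are fixed in this section, and everything else may vary with $T$.

**Assumption 1.** *The factors are stationary and ergodic, $E|f_t|^8<\infty$, $\Sigma_f$ is positive definite, and $\sqrt T(\hat\theta-\theta)$ is asymptotically normal with mean zero.*

Hence $\sqrt T(\delta^\circ-\delta)\to_d N(0,\Omega^\circ)$ for some $\Omega^\circ$. This is the benchmark distribution.

**Assumption 2.** *The cohort and its betas are $\mathcal F_{(b-1)\tau}$-measurable, and $N^{-1}\sum_i|\beta_i|^2\le M$. For all $\mathcal G_{t-1}$-measurable weights $a_i$,*
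$$E[e_{it}\mid\mathcal G_{t-1}]=0,\qquad E\Big[\Big(\sum_ia_ie_{it}\Big)^4\,\Big|\,\mathcal G_{t-1}\Big]\le M\Big(\sum_ia_i^2\Big)^2 .$$

This allows conditional heteroskedasticity and weak cross-sectional dependence. It concerns the whole cohort, not the survivors. Residuals after exit are latent and may be set to zero.

Let $S_b$ be the set of stocks with complete records in block $b$. Let $e_i$ hold a stock's first $\tau-1$ residuals in the block.

**Assumption 3.** *(i) $S_b$ is $\mathcal F_{b\tau-1}$-measurable. (ii) $E_bP_b^4\le p^4$, where $P_b=N^{-1}\sum_{i\notin S_b}(1+|\beta_i|^2+|e_i|^2)$ and the sum is over the cohort.*

Part (i) lets survival depend on betas, on the past returns of all stocks, and on private information. No probability of survival need be positive. It does require that a stock listed at the start of the block's last period have that period's return recorded, including any delisting return (see Shumway, 1997).

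With bounded betas and residuals, $P_b$ is the fraction of exits up to a constant factor. We call $p$ the exit rate. Exits determined by $\mathcal F_{(b-1)\tau}$ need not be counted, since they can be left out of the cohort.

### 2.1 Motivation using Complete Records

Even a simple exit rule biases the KK estimator.

**Proposition 2.1.** *Consider excess returns with one i.i.d. $N(0,1)$ factor. Let the betas be bounded and i.i.d. with mean $\mu_\beta$ and second moment $V_\beta>0$, and let the residuals be independent fair signs. A stock whose first residual in a block is negative exits with probability $q$. Let $\tau\ge4$ be large enough for the KK estimator to be defined. As $N\to\infty$ and then $T\to\infty$, that estimator converges to*
$$\delta-\frac{q}{(2-q)\tau}\,\frac{\mu_\beta}{V_\beta}.$$

The repair uses the SDF scaled to have unit mean. For a candidate value $v$ of $\gamma$, define

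$$w(f;v,\theta)=1-(f-\mu_f)'\Sigma_f^{-1}(\mu_f+L'v),\qquad w_t=w(f_t;\gamma,\theta).$$

Then $Ew_t=1$ and $E[w_tg_t]=0$. A subscript $[b]$ on $f,g,x,w$ denotes the last date $b\tau$ of block $b$. We measure conditional mispricing by

$$\kappa_b=E[w_{[b]}g_{[b]}\mid\mathcal F_{b\tau-1}],\qquad \kappa=\max_b\,(E|\kappa_b|^2)^{1/2}.$$

If $\kappa=0$, any factor exposure chosen before date $b\tau$ earns zero on average after weighting by $w_{[b]}$.

### 2.2 Unbalanced Panel Estimator

#### 2.2.1 SDF Estimator

Fix a block and index its first $\tau-1$ dates by $s$. Let $F_b$ collect the factors and $R_i$ the returns of stock $i$ on these dates, and let $X$ have rows $x_s'$. Let $G$, with columns $G_s$, be the last $K$ rows of $(X'X)^{-1}X'$. Put $Q=I-X(X'X)^{-1}X'$.

The estimated beta is $GR_i$. Let $z_i$ be this vector, preceded by a one in the case of gross returns. Define

$$\omega_b=\frac{\min_sQ_{ss}}{(1+\|G\|^2)(1+\max_s|f_s|)},\qquad u_b=\frac{\omega_b}N\sum_{i\in S_b}z_iR_{i,b\tau},$$

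$$D_b=\frac{\omega_b}N\sum_{i\in S_b}\Big(z_iz_i'-\sum_sLG_sG_s'L'\,\frac{R_{is}(QR_i)_s}{Q_{ss}}\Big),\qquad y_b=u_b-D_bLf_{[b]} .$$

The weight $\omega_b$ discounts ill-conditioned blocks. If $X$ is rank deficient or some $Q_{ss}=0$, we set $\omega_b$, $u_b$ and $D_b$ to zero.

The vector $u_b$ holds the returns on portfolios formed from estimated betas. Their true exposure is $A_b=\omega_bN^{-1}\sum_{i\in S_b}z_i\tilde\beta_i'$, which $D_b$ estimates. Lemma A.1 shows that $A_b-D_b=\Delta_bL'$ for an $\mathcal F_{b\tau-1}$-measurable matrix $\Delta_b$. Therefore

$$y_b=D_b\gamma+\varepsilon_b,\qquad \varepsilon_b=\Delta_bg_{[b]}+\xi_b,\qquad \xi_b=\frac{\omega_b}N\sum_{i\in S_b}z_ie_{i,b\tau}. \tag{2.2}$$

Selection enters through $\Delta_b$, and $\Delta_b$ multiplies $g_{[b]}$. We start from $\gamma^{(0)}=(\sum_bD_b)^{-1}\sum_by_b$ and iterate

$$\Phi(v)=\Big(\sum_bw(f_{[b]};v,\hat\theta)D_b\Big)^{-1}\sum_bw(f_{[b]};v,\hat\theta)\,y_b. \tag{2.3}$$

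Let $\hat\gamma$ be the limit and put $\hat\delta=\delta(\hat\gamma,\hat\theta)$. This uses the same data as KK. The normalization $N$ cancels, so the cohort need not be known.

Write $V_b=N^{-1}\sum_{i\le N_b}\tilde\beta_i\tilde\beta_i'$.

**Assumption 4.** *For some $c_0>0$, with probability approaching one, $B^{-1}\sum_b\omega_bV_b\succeq c_0I$ and $B^{-1}\sum_bw_{[b]}\omega_bV_b\succeq c_0I$.*

**Assumption 5.** *The factors are identically distributed, and $f_t$ is independent of $\mathcal F_{t-1}$.*

Assumption 4 is our pervasiveness condition, and it does not require $V_b$ to settle down. It holds under Assumption 5 if the factors have a density and $V_b\succeq I/M$. Assumption 5 implies $\kappa=0$, but the next theorem does not need it.

**Theorem 2.1.** *Under Assumptions 1–4 there is $p_0>0$, independent of $N$ and $T$, with the following property. If $p\le p_0$, the iteration converges with probability approaching one, and both $\hat\gamma-\gamma$ and $\hat\delta-\delta^\circ$ are*
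$$O_p\Big(\frac1{\sqrt{NT}}+\frac p{\sqrt T}+p\kappa\Big).$$
*In particular, $\hat\delta$ is root-$T$ consistent for any $N$ if $p\kappa=0$. It has the benchmark distribution if $N\to\infty$, $p\to0$ and $\sqrt T\,p\kappa\to0$.*

With $p=0$ this gives KK's conclusion for serially dependent factors, with no restriction on $N/T$. Our conditions are primitive moment conditions, so they do not literally nest KK's high-level ones.

At a fixed $p>0$, the term $pT^{-1/2}$ is as large as the benchmark error. It can be removed if selection works in the same way in every block.

**Assumption 6.** *There is a square-integrable function $A(\cdot)$ such that $B^{-1}\sum_bE|A_b-A(F_b)|^2\to0$, and $EA(F_1)$ is nonsingular.*

KK require the limiting cross-moments of survivors' betas and residuals to be zero. Assumption 6 lets them be unknown measurable functions of the factor history.

For example, let $N_b=N\to\infty$, and let stocks be conditionally i.i.d. given the factors, with bounded betas and a law that is the same in every block. Let survival be any fixed function of a stock's beta, past returns, private signal and the past factors. Then the convergence holds with $A(F_b)=E[A_b\mid F_b]$. This includes the economy of Proposition 2.1.

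We learn $A(\cdot)$ from earlier blocks. Partition $[-\ell,\ell]^{K(\tau-1)}$ into cubes of side $1/\ell$, and add the complement as one more cell. Let $n_c$ be the number of cells. Choose any integers $\ell\to\infty$ with $n_c/B\to0$, and put $\eta=(n_c/B)^{1/2}$.

Each cell stores a matrix, initially zero. Let $H_b$ be the matrix stored in the cell containing $F_b$ when block $b$ is reached. After the block, replace it by

$$H_b+\eta\,(u_b-H_bx_{[b]})\,x_{[b]}'. \tag{2.4}$$

Let $D_b^+$ be $D_b$ with its last $K$ columns replaced by the last $K$ columns of $H_b$. Define $\hat\delta^+$ as before, with $D_b^+$ in place of $D_b$ throughout, including in $y_b$.

**Theorem 2.2.** *Under Assumptions 1, 2, 3(i), 5 and 6, as $N,T\to\infty$ at any relative rate,*
$$\sqrt T(\hat\delta^+-\delta^\circ)\to_p0,\qquad \sqrt T(\hat\delta^+-\delta)\to_dN(0,\Omega^\circ).$$

Neither a small exit rate nor smoothness of the exit rule is required. SDF weighting makes the error in $D_b^+$ a martingale term, so consistency of $D_b^+$ at any speed is enough.

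The proof is unchanged if $\omega_b$ is multiplied by a bounded $\mathcal F_{b\tau-1}$-measurable number. When $|S_b|/N$ is bounded below, the choice $N/|S_b|$ accommodates cohorts of varying size.

#### 2.2.2 Asymptotic Variance

In Theorem 2.2, $\Omega^\circ$ is estimated by the delta method from the sample covariance of $\phi(f_t)$. Without a stable exit rule, inference must account for the extra noise in $\hat\gamma$.

Let $\bar\phi_b$ be the average of $\phi(f_t)$ over block $b$. The pair $(\hat\gamma,\hat\theta)$ is a root of $\sum_b\zeta_b(v,\vartheta)$, where

$$\zeta_b(v,\vartheta)=\begin{pmatrix}w(f_{[b]};v,\vartheta)(y_b-D_bv)\\ \bar\phi_b-\vartheta\end{pmatrix}.$$

Let $\hat\zeta_b$, $\hat{\mathcal J}$ and $\dot\delta$ denote $\zeta_b$, the Jacobian of $B^{-1}\sum_b\zeta_b$, and the Jacobian of $\delta(\cdot,\cdot)$, all evaluated at $(\hat\gamma,\hat\theta)$. Write $\zeta_b=\zeta_b(\gamma,\theta)$.

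**Theorem 2.3.** *Let Assumptions 1–5 hold with $p\le p_0$. Suppose that the averages over $b$ of $x_{[b]}\otimes D_b$, $x_{[b]}\otimes\varepsilon_b$ and $\zeta_b\zeta_b'$ have nonrandom probability limits. Then, whether $N$ is fixed or grows, $\sqrt T(\hat\delta-\delta)\to_dN(0,\Omega)$ for some $\Omega$, and*
$$\tau\,\dot\delta\,\hat{\mathcal J}^{-1}\Big(\frac1B\sum_b\hat\zeta_b\hat\zeta_b'\Big)\hat{\mathcal J}^{-1\prime}\dot\delta'\to_p\Omega .$$

The limits exist, for instance, if $N$ is fixed and the blocks are stationary and ergodic.

## 3 Performance of SDF Estimators under Unrestricted Exit Rules

We now ask what any estimator can achieve when the exit rule may respond to unobserved common shocks. Fix $M$ larger than a constant depending on $K$ and $\tau$, and let $N\ge K+1$. Let $\mathcal P(N,T,p)$ be the class of economies that satisfy Assumptions 2, 3 and 5 and the following conditions:

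- $|f_t|$, $|\beta_i|$ and $|e_{it}|$ are at most $M$, and $V_b\succeq I/M$.
- The density of $f_t$ is at most $M$ everywhere and at least $1/M$ on $\{|f|\le2\}$.
- $\gamma$ lies in the convex set $\mathcal C$ given by $|\nu|\le1$ and, for gross returns, $1/2\le\lambda_0\le2$.
- For excess returns, $|1+\mu_f'\Sigma_f^{-1}\lambda_f|\ge1/M$.

Thus $g_t$ has positive density near zero. Put

$$\pi=p+N^{-1/2},\qquad h_*=\frac1{\pi\sqrt N},\qquad \bar h=\max\{h_*,T^{-1/K}\},$$

$$J(h)=\int_{|\chi|\le1}\frac{d\chi}{|\chi|^2+h^2},\qquad r=\frac{\pi}{\sqrt{T\,J(\bar h)}} .$$

Evaluating the integral gives

$$r\asymp\begin{cases}(NT)^{-1/2}+p^{1/2}N^{-1/4}T^{-1/2}+p/T,&K=1,\\[3pt] (p+N^{-1/2})\big/\sqrt{T\log(2+\min\{Np^2,T\})},&K=2,\\[3pt] (p+N^{-1/2})\big/\sqrt T,&K\ge3.\end{cases}$$

**Theorem 3.1.** *There are positive constants $p_1,c,C$, depending only on $(K,\tau,M)$, such that the following hold for $p\le p_1$ and $B\ge3$.*

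*(i) An estimator $\check\gamma$, which uses complete records and the values of $N$, $p$ and $M$, satisfies*
$$\sup_{\mathcal P(N,T,p)}P(|\check\gamma-\gamma|>sr)\le C(s^{-2}+T^{-1})\quad\text{for all }s>0 .$$

*(ii) Every estimator $\tilde\nu$, even one that also uses all exit dates and all returns earned before exit, satisfies*
$$\sup_{\mathcal P(N,T,p)}P(|\tilde\nu-\nu|\ge cr)\ge1/3 .$$

The intuition comes from (2.2). On dates when $g_t$ is close to zero, errors in betas hardly matter. A date therefore carries information of order $(p^2|g_t|^2+1/N)^{-1}$. The function $|g|^{-2}$ fails to be integrable at zero exactly when $K\le2$, and in that case these dates dominate.

The estimator exploits such dates. For $0<h\le1$, let $k(\chi)=1\{|\chi|\le1\}/(|\chi|^2+h^2)$ and

$$W_h(\chi_0,\dots,\chi_K)=\prod_{l=0}^Kk(\chi_l)\cdot\det\begin{pmatrix}1&\cdots&1\\ \chi_0&\cdots&\chi_K\end{pmatrix}\cdot\det(\chi_1,\dots,\chi_K). \tag{3.1}$$

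This weight acts as an SDF concentrated near $g=0$, and it needs no knowledge of the factor density. Its unbiasedness is an instance of the volume-sampling identity for least squares (Dereziński and Warmuth, 2017).

Let $n=\lfloor B/3\rfloor$. Compute $\gamma^{(0)}$ from the first $n$ blocks and project it on $\mathcal C$ to obtain $v_0$. For $j=1,\dots,n$, put $b=n+j$ and $\chi_0=f_{[b]}+L'v_{j-1}$. Let $\chi_1,\dots,\chi_K$ be the first $K$ factor realizations of block $2n+j$, each plus $L'v_{j-1}$. Apply the Robbins and Monro (1951) step

$$v_j=\operatorname{Proj}_{\mathcal C}\Big[v_{j-1}+\frac a{j+j_0}\,\frac{W_{h_j}(\chi_0,\dots,\chi_K)}{J(h_j)}\,(y_b-D_bv_{j-1})\Big], \tag{3.2}$$

where $h_j=\max\{h_*,(j_0/(j+j_0))^{1/K}\}$ and $a,j_0$ are large constants. Set $\check\gamma=v_n$.

Say that an estimator *attains the benchmark uniformly* if the bounded-Lipschitz distance between the law of its error, multiplied by $\sqrt T$, and $N(0,\Omega^\circ)$ tends to zero uniformly over $\mathcal P(N,T,p)$.

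**Corollary 3.1.** *Let $N=N_T\ge K+1$ and $p=p_T\le p_1$. Some estimator of $\delta$ attains the benchmark uniformly if and only if $N\to\infty$ and either $K\le2$ or $p\to0$.*

With three or more factors and a fixed exit rate, some restriction on the exit rule, such as Assumption 6, is therefore necessary. With one or two factors none is needed within this class. Because the classes grow with $p$, the estimator can then be run with $p_1$ in place of the unknown $p$.

## 4 Conclusion

Selection on past returns can bias SDF estimates built from complete records, even when the blocks are short. Weighting dates by the SDF removes the bias under conditional pricing and a small exit rate. With i.i.d. factors and a stable exit rule, KK's limit distribution can be recovered in full. Under unrestricted rules, in the class of Section 3, it can be recovered at a fixed exit rate only with at most two factors.

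The results have limits. Factors are observed, and the constants $p_0$ and $p_1$ are not computed. Theorem 2.2 gives no speed of convergence, and its partition has high dimension. A fixed positive exit rate combined with conditional mispricing is covered only by the bound $p\kappa$. We report no simulations or empirical work.

## A Proofs

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. The positive constants $c$ and $C$ may change from line to line and do not depend on $N$, $T$, $p$ or $b$.

**Proof of Proposition 2.1** In this proof $X$ is the $\tau\times2$ matrix with rows $x_s'$ over a whole block. Put $g=X(\nu,1)'$, and let $\iota$ be the first unit vector of $\mathbb R^\tau$.

Among survivors the residual vector is independent of beta. It has second moment $I$ and mean $\bar e\iota$, where $\bar e=q/(2-q)$. As $N\to\infty$, the cross-sectional second moment matrix of returns tends to $I+\mathsf S$, with
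$$\mathsf S=V_\beta gg'+\bar e\mu_\beta(g\iota'+\iota g').$$
KK's residual variance estimate tends to $I$, because their projection annihilates $g$. Their estimator thus becomes the root $d$ of
$$\Big(\frac1T\sum_tf_tx_t'\Big)\frac1B\sum_b\frac{(X'X)^{-1}X'\mathsf S\,m}{\tau}=0,\qquad m_s=1+f_sd .$$
The summand is
$$\tau^{-1}\big[(\nu,1)'(V_\beta\,g'm+\bar e\mu_\beta m_1)+\bar e\mu_\beta(X'X)^{-1}x_1\,g'm\big].$$
It is integrable, since $E\operatorname{tr}(X'X)^{-1}<\infty$ for $\tau\ge4$. By exchangeability of dates, $(X'X)^{-1}x_1$ can be replaced in the expectation by its average over dates, $(1,0)'/\tau$.

Since $E[f_tx_t']=(0,1)$, the limiting equation is $V_\beta(\nu+d)+\bar e\mu_\beta/\tau=0$. The true coefficient is $\delta=-\nu$. □

**Lemma A.1.** *Under Assumptions 2 and 3(i), $A_b-D_b=\Delta_bL'$ and (2.2) holds. Moreover*
$$\Delta_b=\Delta_b^0+\Delta_b^1,\qquad A_b=\omega_bV_b+A_b^0+A_b^1,$$
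*where all terms are $\mathcal F_{b\tau-1}$-measurable and $|\Delta_b^1|+|A_b^1|\le CP_b$. Given $\mathcal G_{(b-1)\tau}$, each of $\Delta_b^0$, $A_b^0$ and $\xi_b$ has mean zero and fourth moment at most $CN^{-2}$. Also $E[\xi_b\mid\mathcal G_{b\tau-1}]=0$.*

**Proof** We have $z_i=\tilde\beta_i+LGe_i$ and $QR_i=Qe_i$. Hence $A_b-D_b=\Delta_bL'$ with
$$\Delta_b=\frac{\omega_b}N\sum_{i\in S_b}\Big\{-\tilde\beta_ie_i'G'-LGe_ie_i'G'+\sum_sLG_sG_s'\,\frac{[\tilde\beta_i'(Lf_s+\gamma)+e_{is}](Qe_i)_s}{Q_{ss}}\Big\}.$$
Together with $u_b=A_b(Lf_{[b]}+\gamma)+\xi_b$, this gives (2.2).

The squares $e_{is}^2$ cancel inside the braces. Each entry of $\omega_b\{\cdots\}$, and of $\omega_b(z_i-\tilde\beta_i)\tilde\beta_i'$, is therefore a linear combination of the products $\tilde\beta_{ik}e_{is}$ and $e_{is}e_{is'}$ with $s\ne s'$. The coefficients depend on the data only through $F_b$, and they are bounded by the choice of $\omega_b$.

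Let $\Delta_b^0$ and $A_b^0$ be $N^{-1}$ times the sums of these terms over the whole cohort. Let $\Delta_b^1$ and $A_b^1$ be the remainders. They are sums over exits and so are bounded by $CP_b$.

Apply Assumption 2 at date $s$ with weights $\tilde\beta_{ik}/N$, or with weights $e_{is'}/N$ for $s'<s$. This gives the claims for $\Delta_b^0$ and $A_b^0$. Apply it at date $b\tau$ with weights $\omega_b1\{i\in S_b\}z_{ik}/N$ to obtain the claims for $\xi_b$. □

The next lemma applies to any pairs $(D_b,y_b)$, with $\varepsilon_b=y_b-D_b\gamma$. For $j=0,\dots,K$ define
$$\bar D_j=\frac1B\sum_bx_{[b],j}D_b,\qquad \bar E_j=\frac1B\sum_bx_{[b],j}\varepsilon_b,\qquad \Psi=\frac1B\sum_bw_{[b]}\varepsilon_b .$$

**Lemma A.2.** *Let Assumption 1 hold. Suppose that, with probability approaching one, $\max_j|\bar D_j|\le C_1$ and the singular values of $\bar D_0$ and $B^{-1}\sum_bw_{[b]}D_b$ are at least $c_1$. There is $\epsilon_0>0$, depending only on $(C_1,c_1,\gamma,\theta)$, with the following property. If $\max_j|\bar E_j|\le\epsilon_0$ with probability approaching one, then with probability approaching one the iteration (2.3) converges and*
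$$|\hat\gamma-\gamma|+|\hat\delta-\delta^\circ|\le C\big(|\Psi|+|\hat\theta-\theta|\max_j|\bar E_j|\big).$$

**Proof** Write $w(f_t;v,\vartheta)=\sum_j\alpha_j(v,\vartheta)x_{t,j}$, where the $\alpha_j$ are smooth near $(\gamma,\theta)$. Choose $\rho>0$ so that, for $|v-\gamma|\le\rho$ and $|\vartheta-\theta|\le\rho$, the map $\delta(\cdot,\cdot)$ is Lipschitz and the singular values of $\sum_j\alpha_j\bar D_j$ are at least $c_1/2$. When $|\hat\theta-\theta|\le\rho$,
$$\Phi(v)-\gamma=\Big(\sum_j\alpha_j(v,\hat\theta)\bar D_j\Big)^{-1}\sum_j\alpha_j(v,\hat\theta)\bar E_j .$$
On the ball $|v-\gamma|\le\rho$, this expression and its derivative are bounded by $C\max_j|\bar E_j|$. So is $\gamma^{(0)}-\gamma=\bar D_0^{-1}\bar E_0$.

For small $\epsilon_0$, therefore, $\Phi$ maps the ball into itself, has Lipschitz constant at most $1/2$, and starts inside the ball. Its fixed point satisfies $|\hat\gamma-\gamma|\le2|\Phi(\gamma)-\gamma|$. The claim follows because $\sum_j\alpha_j(\gamma,\theta)\bar E_j=\Psi$. □

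**Proof of Theorem 2.1** Consider averages of $\Delta_b^0$, $A_b^0$ or $\xi_b$, multiplied by polynomials in $f_{[b]}$ of degree at most two. By Lemma A.1 they are martingale averages with respect to $\mathcal G_{b\tau}$ and are $O_p((NB)^{-1/2})$.

Next, $E_bP_b^2\le p^2$, and $B^{-1}\sum_b(P_b^2-E_bP_b^2)$ has variance at most $p^4/B$. So $B^{-1}\sum_bP_b^2\le2p^2$ with probability approaching one. The Cauchy–Schwarz inequality and the ergodic theorem then give $B^{-1}\sum_b|x_{[b]}|^2P_b\le Cp$ with probability approaching one. On these events,
$$\Big|\bar D_j-\frac1B\sum_bx_{[b],j}\omega_bV_b\Big|+|\bar E_j|\le Cp+O_p((NB)^{-1/2}).$$
By Assumption 4, Lemma A.2 applies when $p\le p_0$ for a small $p_0$. Finally,
$$\Psi=\frac1B\sum_bw_{[b]}(\Delta_b^0g_{[b]}+\xi_b)+\frac1B\sum_b\Delta_b^1(w_{[b]}g_{[b]}-\kappa_b)+\frac1B\sum_b\Delta_b^1\kappa_b .$$
The first term is $O_p((NB)^{-1/2})$. The second is a martingale average with respect to $\mathcal F_{b\tau}$. Its summands have $L^2$ norm at most $C\|P_b\|_4\|w_{[b]}g_{[b]}\|_4\le Cp$, so it is $O_p(pB^{-1/2})$. The third has $L^1$ norm at most $Cp\kappa$. Since $\hat\theta-\theta=O_p(T^{-1/2})$, Lemma A.2 gives the result. □

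**Proof of Theorem 2.2** Put $\Gamma_b=[A_b\gamma\ \ A_bL]$, so that $u_b=\Gamma_bx_{[b]}+\xi_b$. Put $U_b=H_b-\Gamma_b$. We first show that
$$B^{-1}\sum_bE|U_b|^2\to0, \tag{A.1}$$
using the potential argument for online gradient descent (Cesa-Bianchi et al., 1996).

Fix $\epsilon>0$. Continuous functions with compact support are dense in $L^2$. By Assumption 6, for large $T$ there is therefore a function $H^*$, constant on cells and bounded by some $C_\epsilon$, such that $U_b^*=H^*(F_b)-\Gamma_b$ satisfies $B^{-1}\sum_bE|U_b^*|^2\le\epsilon$.

Let $\Lambda_b$ be the sum over cells of the squared distance between the stored matrix and $H^*$, before block $b$. With $Y_b=(\xi_b-U_bx_{[b]})x_{[b]}'$, the update (2.4) gives
$$\Lambda_{b+1}-\Lambda_b=2\eta\langle U_b-U_b^*,Y_b\rangle+\eta^2|Y_b|^2 .$$
Both $U_b$ and $U_b^*$ are $\mathcal F_{b\tau-1}$-measurable. Let $V_x=Ex_tx_t'$, which is positive definite. By Assumption 5 and Lemma A.1,
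$$E[Y_b\mid\mathcal F_{b\tau-1}]=-U_bV_x,\qquad E|Y_b|^2\le C(E|U_b|^2+1).$$
Also $2\langle U-U^*,UV_x\rangle\ge\langle U,UV_x\rangle-\langle U^*,U^*V_x\rangle$. Therefore
$$E\Lambda_{b+1}-E\Lambda_b\le-\eta(c-C\eta)E|U_b|^2+C\eta E|U_b^*|^2+C\eta^2 .$$
Sum over $b$ and use $\Lambda_1\le n_cC_\epsilon^2$. For small $\eta$,
$$B^{-1}\sum_bE|U_b|^2\le C\big(\epsilon+\eta+C_\epsilon^2n_c/(\eta B)\big).$$
Since $n_c/(\eta B)=\eta\to0$ and $\epsilon$ is arbitrary, (A.1) follows.

For gross returns, the first columns of $A_b$ and $D_b$ coincide. In both cases, then, $A_b-D_b^+=\Delta_b^+L'$, where $-\Delta_b^+$ consists of the last $K$ columns of $U_b$. So (2.2) holds with $D_b^+$ and $\Delta_b^+$.

By (A.1), Assumption 6 and the law of large numbers, $\bar E_j\to_p0$ and $\bar D_j\to_pE[x_{t,j}]\,EA(F_1)$. Both $\bar D_0$ and $B^{-1}\sum_bw_{[b]}D_b^+$ thus tend to the nonsingular matrix $EA(F_1)$. Finally, $\Psi$ is a martingale average, and
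$$B\,E|\Psi|^2\le C\Big(B^{-1}\sum_bE|U_b|^2+N^{-1}\Big)\to0 .$$
Lemma A.2 gives $\hat\delta^+-\delta^\circ=o_p(T^{-1/2})$. □

**Proof of Theorem 2.3** By Assumption 5 and Lemma A.1, the $\zeta_b$ are martingale differences. The first component of $\zeta_b$ has squared norm at most $C|x_{[b]}|^4(|\Delta_b|+|\xi_b|)^2$. Here $|x_{[b]}|^4$ has a fixed square-integrable law, and the other factor is bounded in $L^2$. The second component has a fixed square-integrable law. Hence the $|\zeta_b|^2$ are uniformly integrable, and $B^{-1}E\max_b|\zeta_b|^2\to0$.

A martingale difference array whose largest term vanishes in $L^2$, and whose sum of squares tends in probability to a constant, has an asymptotically normal sum with that variance (McLeish, 1974). Applied to linear combinations, this gives $B^{-1/2}\sum_b\zeta_b\to_dN(0,V_\zeta)$, where $V_\zeta$ is the limit of $B^{-1}\sum_b\zeta_b\zeta_b'$.

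The first component of $B^{-1}\sum_b\zeta_b(v,\vartheta)$ equals $\sum_j\alpha_j(v,\vartheta)\{\bar E_j-\bar D_j(v-\gamma)\}$. So the Jacobian converges, uniformly on shrinking neighborhoods of $(\gamma,\theta)$, to a block triangular matrix $\mathcal J$. One diagonal block is $-I$. The other is within $C\epsilon_0$ of the limit of $-\sum_j\alpha_j\bar D_j$, so it is invertible if $\epsilon_0$ was chosen small enough.

Theorem 2.1 gives root-$T$ consistency. A mean value expansion and the delta method then give asymptotic normality, with $\Omega$ the population version of the stated sandwich. Lastly,
$$|\hat\zeta_b-\zeta_b|\le o_p(1)\{1+|x_{[b]}|(|\varepsilon_b|+|D_b|)\}$$
uniformly in $b$, and the term in braces is bounded in $L^2$. The variance estimator is therefore consistent. □

**Lemma A.3.** *Let $\chi_0,\dots,\chi_K$ be i.i.d. with a density between $1/M$ and $M$ on the unit ball. For $0<h\le1$, the weight $W=W_h(\chi_0,\dots,\chi_K)$ satisfies*
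$$E[W\chi_0]=0,\qquad EW\ge cJ(h),\qquad E[W^2(|\chi_0|^2+h^2)]\le CJ(h).$$

**Proof** Let $\mathsf D$ be the first determinant in (3.1), and let $\mathsf D_0,\dots,\mathsf D_K$ be the cofactors of its first row. Put $k_l=k(\chi_l)$ and $\Pi=\prod_lk_l$. Then
$$W=\Pi\,\mathsf D\mathsf D_0,\qquad \sum_l\mathsf D_l=\mathsf D,\qquad \sum_l\mathsf D_l\chi_l=0 .$$
Exchanging $\chi_0$ and $\chi_l$ turns $\mathsf D\mathsf D_0$ into $\mathsf D\mathsf D_l$. Averaging over $l$ gives $E[W\chi_0]=0$ and $(K+1)EW=E[\Pi\mathsf D^2]$.

For a small fixed $\rho$, we have $|\mathsf D|\ge c$ whenever $|\chi_0|\le\rho$ and each other $\chi_l$ is within $\rho$ of half the $l$-th unit vector. Since $\int_{|\chi|\le\rho}k\ge\rho^KJ(h)$ and $k\ge1/2$ on the unit ball, $EW\ge cJ(h)$.

Hadamard's inequality and $k_l|\chi_l|^2\le1$ give
$$|W|\le k_0\Big(1+|\chi_0|\sum_{l\ge1}k_l|\chi_l|\Big).$$
Hence $W^2(|\chi_0|^2+h^2)\le C\sum_{l\ge0}k_l$, whose mean is at most $CJ(h)$. □

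**Proof of Theorem 3.1(i)** In the class, $|A_b|+|D_b|\le C$ and $E\omega_b\ge c$. By Lemma A.1, both $E_bA_b$ and $E_bD_b$ are within $Cp$ of $(E\omega_b)V_b$, and $E_b|\Delta_b|^2\le C\pi^2$. For small $p_1$, the symmetric parts of $E_bA_b$ and $E_bD_b$ are therefore at least $cI$.

By Chebyshev's inequality, there is an event $\mathcal E\in\mathcal F_{n\tau}$ of probability at least $1-C/T$ on which $n^{-1}\sum_{b\le n}D_b$ has singular values at least $c/2$. Put $\mathsf m_j=E[|v_j-\gamma|^21_{\mathcal E}]$. Since $E|\varepsilon_b|^2\le C\pi^2$, we have $\mathsf m_0\le C\pi^2$.

Consider step $j$. Write $v=v_{j-1}$, $J_j=J(h_j)$ and $t_j=j+j_0$. Condition on $\mathcal F_{(b-1)\tau}$ and on the factor realizations from later blocks that earlier steps have used. By Assumption 5 these realizations are independent of $\mathcal F_{b\tau}$, so the bounds above still hold. Also $\chi_0,\dots,\chi_K$ are i.i.d., satisfy the hypothesis of Lemma A.3, and are independent of $(A_b,\Delta_b)$. By (2.2),
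$$y_b-D_bv=-A_b(v-\gamma)+\Delta_b\chi_0+\xi_b .$$

Let $Y=W(y_b-D_bv)/J_j$. Lemmas A.1 and A.3 give the conditional bounds
$$E[(v-\gamma)'Y]\le-c|v-\gamma|^2,$$
$$E|Y|^2\le\frac{C|v-\gamma|^2}{h_j^2J_j}+\frac C{J_j}\Big(\pi^2+\frac1{Nh_j^2}\Big)\le\frac{Ct_j}{j_0}|v-\gamma|^2+\frac{C\pi^2}{J_j}.$$
The last step uses $h_j\ge h_*$ and $h_j^2J_j\ge ch_j^K\ge cj_0/t_j$.

Projection on $\mathcal C$ does not increase the distance to $\gamma$. Choose $a=4/c$ and then $j_0\ge4$ large. We obtain
$$\mathsf m_j\le\Big(1-\frac4{t_j}\Big)\mathsf m_{j-1}+\frac{C\pi^2}{t_j^2J_j}.$$
The function $h^2J(h)$ is increasing, so $J_n/J_j\le(h_j/h_n)^2\le(t_n/t_j)^2$. Also $J_n\le Cn^2$. Iterating,
$$\mathsf m_n\le\frac{C\mathsf m_0}{n^4}+C\sum_{j=1}^n\Big(\frac{t_j}{t_n}\Big)^4\frac{\pi^2}{t_j^2J_j}\le\frac{C\pi^2}{nJ_n}.$$
Because $h_n\le C\bar h$, we have $J_n\ge cJ(\bar h)$. Thus $\mathsf m_n\le Cr^2$, and Markov's inequality completes the proof. □

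**Proof of Theorem 3.1(ii)** We construct two economies in the class, with $\nu=0$ and $\nu=\nu_1$. Here $\nu_1$ is any vector with $|\nu_1|\le\epsilon r$, for a small constant $\epsilon$. We show that their observable laws are within $1/5$ in total variation. Taking $|\nu_1|=\epsilon r$ then proves the claim with $c=\epsilon/2$. For gross returns, add $\lambda_0=1$ to every return.

*Step 1: returns.* Let $f_t$ be i.i.d. uniform on the ball of radius 2, and let $N_b=N$. In each block draw $\beta_i=\beta_i^*+\rho\varsigma_i$. The known centers $\beta_i^*$ cycle through zero and the $K$ unit vectors, and the $\varsigma_i$ are independent and uniform on $\{-1,1\}^K$. For a small fixed $\rho$, we have $|\beta_i|\le2$ and $V_b\succeq cI$ for every draw.

Given betas and factors, returns are independent and equal $\pm24$, with mean $\beta_i'g_t$. Assumptions 2 and 5 hold.

Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. If $p<N^{-1/2}$, let no stock exit. Even with betas revealed, each date contributes at most $CN|\nu_1|^2$ to $d_H^2$. Since $r\le C(NT)^{-1/2}$ in this case, the claim follows. From now on let $p\ge N^{-1/2}$, so that $\pi\le2p$.

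*Step 2: exits.* Put $\varrho=\epsilon_1p$ for a small constant $\epsilon_1$. Since $r\le Cp$, we can take $\epsilon$ so small that $|\nu_1|\le\varrho$.

Let $Z_t$ be unobserved i.i.d. $K\times K$ matrices with density $\varphi^2$, where $\varphi$ is smooth and supported in the unit ball. The $Z_t$ and the exit lotteries are independent of betas, factors and returns. They enter the filtration on the first date of their block.

For a listed stock, let $q_t^0$ be the posterior law of $\varsigma_i$ given the factors and its own earlier returns in the block, *computed as if $\nu=0$ and no stock ever exited*. Let $\beta_{it}^0$ be the corresponding mean of $\beta_i$. Both are functions of the observed past. All masses of $q_t^0$ are bounded below, since $\tau$ is fixed. Define
$$q_t(\varsigma)=q_t^0(\varsigma)+\varrho\,2^{-K}\rho^{-1}\varsigma'Z_t'\beta_{it}^0 .$$
For small $\varrho$ this is a probability law within $C\varrho$ of $q_t^0$. Under it, $\beta_i$ has mean $(I+\varrho Z_t)'\beta_{it}^0$.

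We arrange that $q_t$ is the true law of $\varsigma_i$ given the factors, the matrices $Z$, the stock's earlier returns, and its being listed at $t$. Let $\tilde q_t$ be the true law just before the exit decision for date $t$. On the first date of a block it equals $q_t^0$. On later dates it is, by induction, the Bayes update of $q_{t-1}$ under the true $\nu$. Since $|\nu|\le\varrho$, it is within $C\varrho$ of $q_t^0$. Hence $|q_t/\tilde q_t-1|\le C_2\varrho$, with one constant $C_2$ for both economies. Keep the stock for date $t$ with probability
$$\frac{q_t(\varsigma_i)}{(1+C_2\varrho)\,\tilde q_t(\varsigma_i)} .$$
Averaged over $\varsigma_i$, this probability is $1/(1+C_2\varrho)$, whatever the history. The law of $\varsigma_i$ among the stocks kept is $q_t$, which completes the induction.

Given betas, factors and the matrices $Z$, stocks exit independently, each with probability at most $C\varrho$ per block. The binomial fourth moment and $Np\ge1$ give $E_bP_b^4\le C\epsilon_1p^4\le p^4$. Both economies therefore belong to the class.

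*Step 3: the observable law.* Given the observed past, the exit indicators and $f_t$ have the same law in both economies and are independent of $Z_t$. Given these and $Z_t$, the returns of listed stocks are independent, with means
$$\beta_{it}^{0\prime}(I+\varrho Z_t)(f_t+\nu).$$
Earlier matrices $Z$ do not appear. So the conditional law of the returns is a mixture over $Z_t$, which depends on $\nu$ only through the law of $(I+\varrho Z_t)(f_t+\nu)$.

We bound $d_H^2$ between the two mixtures at $f_t=f$ in two ways. Using the same $Z_t$ in both gives $d_H^2\le CN|\nu_1|^2$. Alternatively, write
$$(I+\varrho Z)(f+\nu_1)=(I+\varrho Z^*)f,\qquad Z^*=Z+\frac{(I+\varrho Z)\nu_1f'}{\varrho|f|^2}.$$
The map $Z\mapsto Z^*$ is affine. Its linear part is within $C\sigma$ of the identity and its translation has size at most $\sigma$, where $\sigma=|\nu_1|/(\varrho|f|)$.

For small $\sigma$, smoothness of $\varphi$ implies that the square roots of the densities of $Z$ and $Z^*$ differ by at most $C\sigma$. Both vanish outside a fixed bounded set, so the two laws have $d_H^2\le C\sigma^2$. For other $\sigma$ this bound is trivial. Applying a common Markov kernel cannot increase $d_H^2$, so the bound carries over to the mixtures. Combining the two bounds,
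$$d_H^2\le\min\Big\{2,\ \frac{C|\nu_1|^2}{\pi^2(|f|^2+h_*^2)}\Big\}.$$

*Step 4: summing over dates.* Fix $\epsilon_2\in(0,1)$. The event $|f|\le\epsilon_2T^{-1/K}$ has probability at most $\epsilon_2^K/T$. Outside it, $|f|^2+h_*^2\ge\epsilon_2^2(|f|^2+\bar h^2)/2$. For every observed past, the mean of $d_H^2$ is therefore at most
$$\frac{2\epsilon_2^K}T+\frac{C|\nu_1|^2J(\bar h)}{\epsilon_2^2\pi^2}\le\frac1T\Big(2\epsilon_2^K+\frac{C\epsilon^2}{\epsilon_2^2}\Big).$$
Choose $\epsilon_2$ and then $\epsilon$ so that this is at most $1/(100T)$. Integrating backward over dates, the Hellinger affinity of the two full laws is at least $(1-1/(200T))^T\ge0.995$. Their total variation distance is at most $(1-0.995^2)^{1/2}<1/5$. □

**Proof of Corollary 3.1** The function $J$ is bounded below on $(0,1]$, and $J(h)\to\infty$ as $h\to0$ exactly when $K\le2$. So the stated condition is equivalent to $\sqrt T\,r\to0$.

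If it holds, Theorem 3.1(i) gives $\delta(\check\gamma,\hat\theta)-\delta^\circ=o_p(T^{-1/2})$ uniformly. The central limit theorem and the delta method for $\delta^\circ$ are uniform over the class. Indeed, the factors are bounded, and $(\gamma,\theta)$ stays in a compact set on which $\delta(\cdot,\cdot)$ is smooth.

If it fails, pass to a subsequence with $\sqrt T\,r\ge c$. Take the two economies of the preceding proof with $|\nu_1|=c\epsilon T^{-1/2}$. Suppose that $\tilde\delta$ attains the benchmark uniformly. We use the argument behind Hájek's convolution theorem.

Let $\psi(f)=\partial_\theta\delta\cdot(\phi(f)-\theta)$, evaluated at $\nu=0$, and let $\Omega^\circ=E\psi\psi'$. In either economy, multiply the factor density by $1+s'\psi(f)/\sqrt T$ for a fixed vector $s$. Keep the conditional law of everything else given the factors. For large $T$ the new economy is in the class, and its coefficient is $\delta+\Omega^\circ s/\sqrt T+o(T^{-1/2})$. The log likelihood ratio is
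$$s'Y_T^\circ-s'\Omega^\circ s/2+o_p(1),\qquad Y_T^\circ=\sqrt T(\delta^\circ-\delta).$$

Let $(Y,Y^\circ)$ be a subsequential weak limit of $(\sqrt T(\tilde\delta-\delta),Y_T^\circ)$. Both margins are $N(0,\Omega^\circ)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law in the perturbed economy is obtained by weighting with $\exp(s'Y^\circ-s'\Omega^\circ s/2)$. Uniform attainment therefore gives
$$E\big[Y\exp(s'Y^\circ-s'\Omega^\circ s/2)\big]=\Omega^\circ s\quad\text{for all }s .$$
Differentiating at $s=0$ gives $E[YY^{\circ\prime}]=\Omega^\circ$, and hence $E|Y-Y^\circ|^2=0$. Thus $\tilde\delta-\delta^\circ=o_p(T^{-1/2})$ in both economies.

Finally, $\nu=-E[m_tf_t]/E[m_t]$ is a smooth function of $(\delta,\theta)$, and this function returns $\nu$ exactly at $(\delta^\circ,\hat\theta)$. Evaluating it at $(\tilde\delta,\hat\theta)$ estimates $\nu$ with error $o_p(T^{-1/2})$ in both economies. That distinguishes them with probability approaching one, which contradicts the total variation bound of $1/5$. □
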